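# Power-Law Weight Spectra for Least-Squares Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue distributions of trained weight matrices often have power-law tails, and the multiplicative noise of Stochastic Gradient Descent (SGD) is a standard candidate explanation. The theorems behind this explanation concern rare excursions of finitely many parameters, not the spectrum of a typical large matrix. We determine when the explanation is correct for multi-output least squares with well-conditioned inputs and a mean-square stable step-size. The spectrum always has the same tail as the loss on a random example, up to dimension-free constants. For sub-Gaussian inputs, this tail is light. For bounded isotropic inputs that are sparse in some basis, a power-law spectrum appears above an explicit step-size threshold. Its exponent is explicit, decreases with the step-size, and can take any value above 2. The entries of the matrix can at the same time be asymptotically Gaussian.

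## 1. Introduction

Martin and Mahoney [1] observed that, for a weight matrix $W$ of a trained network, the eigenvalue density of $WW^\top$ is often close to a power law $\lambda^{-\alpha}$. The fitted exponents lie mostly between 2 and 6 and are used to assess models without test data [2]. The origin of these power laws is an open problem [3, 4].

One candidate is the optimizer. The noise of SGD is multiplicative, so Kesten's mechanism [5] can give the stationary iterates a power-law tail, even on light-tailed data [6, 7, 8]. This fact is regularly invoked to explain power-law spectra (see [9, 10]). However, it describes the probability that a parameter of fixed dimension is very large. The observation of [1] concerns the fraction of large eigenvalues in a single matrix of large dimension. Moreover, Kesten's mechanism is associated with heavy-tailed entries, which trained networks do not display [3]. This leaves the following question.

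> *Can the noise of SGD alone produce a power-law spectrum, and if so, for which data and with which exponent?*

Schertzer and Pillaud-Vivien [11] studied diffusion models of least-squares SGD with one output. Their analysis rests on the control of the noise by the loss, which they exploit through Lyapunov potentials, Hölder interpolation and synchronous coupling. In particular, they detect heavy tails by comparing the drift of a potential with its second-order term. We carry this method over to spectral potentials, and to the discrete algorithm.

**Purpose and contributions.** We answer the question for a linear layer with well-conditioned inputs.

- The spectrum is exactly as heavy-tailed as the per-example loss (Theorem 2). This holds in every dimension, for training and population losses alike.
- For sub-Gaussian inputs, including the Gaussian model of [6], all spectral moments stay bounded as the dimension grows (Theorem 3). For rotation-invariant inputs we identify the limit spectrum (Proposition 4).
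- For sparse inputs, a typical matrix has a power-law spectrum over a polynomial range of scales, with an explicit threshold and exponent (Theorem 5). Every $\alpha>2$ occurs, and the entries can be asymptotically Gaussian (Proposition 6).

To our knowledge, this is the first proof that SGD itself creates a power-law spectrum from bounded isotropic inputs, Gaussian label noise and a bounded teacher.

**Further related work.** Heavy-tailed spectra can be inherited from a power-law target [12], and they have been studied under large adaptive steps [4, 13]. The random-matrix descriptions of training in [14, 15, 16] rely on a postulated or approximated noise. Closest to our work are the matrix Kesten recursion of [17] and the free perpetuities of [18]. They assume rotation invariance or freeness, and find the exponent $\alpha=3/2$ at criticality. Proposition 4 (ii) is the counterpart of that phenomenon for SGD, whereas the power laws of Theorem 5 need no critical tuning. The branching equation that we use is a smoothing transform, which also governs Pareto tails in kinetic models [19]. We analyze it by the implicit renewal method of [20, 21].

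**Organisation of the paper.** Section 2 introduces the model, and Section 3 compares the spectrum with the loss. Sections 4 and 5 treat dense and sparse inputs. All proofs are in the Appendix.

## 2. Set-up: Stochastic Gradient Descent on multi-output least squares

### 2.1. The least-squares problem and the recursion

Let $(x,y)\in\mathbb R^d\times\mathbb R^m$ have law $\rho$, which may be a population law or the uniform law on a training set. Let $W_*\in\mathbb R^{d\times m}$ minimize $\frac12\mathbb E\|W^\top x-y\|^2$, and let $\xi=y-W_*^\top x$. Given independent samples from $\rho$, SGD with step-size $\gamma>0$ is
$$W_t=W_{t-1}-\gamma x_t(W_{t-1}^\top x_t-y_t)^\top .$$
For $\Delta_t=W_t-W_*$, this reads
$$\Delta_t=A_t\Delta_{t-1}+\gamma x_t\xi_t^\top,\qquad A_t=I-\gamma x_tx_t^\top. \tag{1}$$
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

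**Assumption A.** There is $K\ge1$ such that:

- **(a)** $\|x\|^2\le K$ almost surely, $\mathbb E[xx^\top]\preceq\frac Kd I_d$, and $\|W_*\|\le K$;
- **(b)** $\mathbb E[\xi\xi^\top]\preceq\frac Kd I_m$, and $\mathbb E\|\xi\|^{2q}\le(Kq)^q$ for all integers $q\ge1$;
- **(c)** $\gamma\le K$ and $\mathbb E[A_1^2]\preceq\big(1-\frac1{Kd}\big)I_d$.

Conditions (a) and (b) exclude heavy tails from the data and the teacher. They do not require $\xi$ to be independent of $x$.

Condition (c) is mean-square stability. Suppose that the law of $x$ is invariant under permutations and sign changes of the coordinates, and that $\mathbb E\|x\|^2=1$. Then
$$\mathbb E[A_1^2]=\Big(1-\frac{\gamma(2-\gamma\mathbb E\|x\|^4)}d\Big)I_d, \tag{2}$$
so (c) covers every fixed step-size below the stability threshold $\gamma_c:=2/\mathbb E\|x\|^4$.

We speak of *Gaussian label noise* when $\xi\sim\mathcal N(0,I_m/m)$ is independent of $x$ and $d\le Km$. It satisfies (b) if $K\ge2$.

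The constants $c,C>0$ may change from line to line and never depend on $d$, $m$ or $\lambda$. We write $u\asymp v$ when $cv\le u\le Cv$.

### 2.2. The stationary weights and their spectrum

Let $\mu_W$ be the empirical distribution of the $d$ eigenvalues of $WW^\top$. A tail $\mu_W(\lambda,\infty)\asymp\lambda^{-p}$ corresponds to the density exponent $\alpha=p+1$ of [1].

**Lemma 1.** *Under Assumption A, SGD has a unique stationary law with finite second moment. Let $W$ have this law, and let $\bar\mu=\mathbb E\mu_W$.*

**(i) Convergence.** *Two runs driven by the same samples satisfy*
$$\mathbb E\|W_t-\widetilde W_t\|_F^2\le e^{-t/(Kd)}\,\mathbb E\|W_0-\widetilde W_0\|_F^2 .$$

**(ii) Mean.** *We have $\int s\,\bar\mu(ds)\le C$.*

**(iii) Self-averaging.** *Let $d\ge2$, $\lambda\ge16$ and $\varepsilon_d=C\log d/\sqrt d$. With probability at least $1-2d^{-2}$,*
$$\bar\mu(4\lambda,\infty)-\varepsilon_d\le\mu_W(\lambda,\infty)\le\bar\mu(\lambda/4,\infty)+\varepsilon_d .$$

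By (i), stationarity is reached after $O(d\log d)$ steps from any initialization of polynomial size. By (ii), a power law that persists as $d\to\infty$ must have $\alpha>2$. From now on, $W$ is stationary.

## 3. Tails of the spectrum and tails of the loss

Let $\ell=\|W^\top x-y\|^2$ be the loss on an example $(x,y)\sim\rho$ drawn independently of $W$. To measure tails at scale $\lambda>0$, fix an integer $n\ge2$ and set
$$h_\lambda(s)=s\Big(\frac s{\lambda+s}\Big)^n .$$
This is a smooth version of $s\mathbf 1_{s>\lambda}$. For $1<p<n+1$, a tail of order $\lambda^{-p}$ corresponds to an expectation of $h_\lambda$ of order $\lambda^{1-p}$ (see Lemma 8).

**Theorem 2.** *Under Assumption A, the following hold for all $d$ and $m$.*

**(i) Tails.** *For all $\lambda>0$, with constants depending only on $K$ and $n$,*
$$\int h_\lambda(1+s)\,\bar\mu(ds)\asymp\mathbb E\,h_\lambda(1+\ell).$$

**(ii) Moments.** *For all real $p>1$, with constants depending only on $K$ and $p$,*
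$$\int(1+s)^p\,\bar\mu(ds)\asymp\mathbb E(1+\ell)^p .$$

The proof is in Appendix A. Bounding the loss by the spectrum only takes Jensen's inequality.

The converse is specific to SGD. Indeed, take any matrix whose limit spectrum is a power law with convergent mean, and an input uniform on the sphere. The loss then averages over all eigenvalues and is almost constant. Theorem 2 shows that SGD cannot produce such a matrix.

The reason is that one step is a rank-two update. We show that its second-order effect on a spectral potential is at most a small multiple of the drift, plus a function of the loss alone (Lemma 7). Large eigenvalues can therefore be sustained only by examples with a large loss.

## 4. SGD on dense inputs

### 4.1. The sub-Gaussian case

**Theorem 3.** *Suppose that Assumption A holds and that*
$$\big(\mathbb E\langle x,v\rangle^{2q}\big)^{1/q}\le Kq\,\|v\|^2/d\qquad\text{for all }v\in\mathbb R^d\text{ and all integers }q\ge1. \tag{3}$$
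*Then for every $p\ge1$ there is $C=C(K,p)$ such that $\int s^p\,\bar\mu(ds)\le C$ whenever $d\ge C$. If $\xi$ is independent of $x$, the condition $\|x\|^2\le K$ can be dropped.*

This covers $x\sim\mathcal N(0,I_d/d)$ with Gaussian label noise and any fixed $\gamma<2$. In that model, each column of $W$ has a power-law tail for every large fixed $d$ [6, 8]. Nevertheless, every limit of the spectrum decays faster than any power. Heavy-tailed iterates thus do not imply a heavy-tailed spectrum.

### 4.2. The rotation-invariant case

Let $x=re$, where $e$ is uniform on the unit sphere and $r>0$ is independent of $e$. We assume that $r$ has a fixed bounded law with $\mathbb Er^2=1$, and we write $a=1-\gamma r^2$.

**Proposition 4.** *Assume Gaussian label noise, $W_*=0$, $\gamma<\gamma_c$, and $d\to\infty$ with $d/m\to\tau\in(0,\infty)$. Then $\mu_W$ converges weakly in probability to a law $\mu_\gamma$. For $z>0$, the number $H=\int\frac{zs}{1+zs}\mu_\gamma(ds)$ is the unique solution in $[0,\min(1,1/\tau))$ of*
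$$\mathbb E\log\Big(1+(a^2-1)H+z\gamma^2r^2(1-H)(1-\tau H)\Big)=0. \tag{4}$$

**(i) Stable step-sizes.** *The law $\mu_\gamma$ has compact support.*

**(ii) Edge of stability.** *If $r$ is not constant, the laws $\mu_\gamma$ are tight as $\gamma\uparrow\gamma_c$. Every limit point $\mu$ satisfies, with $a=1-\gamma_cr^2$,*
$$\mu(\lambda,\infty)\sim\frac{2\gamma_c}\pi\Big(\frac2{\mathbb E(a^2-1)^2}\Big)^{1/2}\lambda^{-1/2}\qquad(\lambda\to\infty).$$

For constant $r$, Eq. (4) is the Marchenko–Pastur equation. In general, rotation-invariant inputs give a power law only at the edge of stability. Its exponent is then $3/2$, which is outside the usual empirical range. Both results of this section are proved in Appendix B.

## 5. SGD on sparse inputs

Fix $k\ge1$ and a bounded random vector $\zeta\in\mathbb R^k$ with $\mathbb E\|\zeta\|^2=1$. We assume that its law is invariant under permutations and sign changes. The input $x\in\mathbb R^d$ is obtained by placing $\zeta_1,\dots,\zeta_k$ on $k$ distinct coordinates, chosen uniformly and independently of $\zeta$. As in Section 4.2, $x$ is bounded and has covariance $I_d/d$.

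In this section, constants may also depend on $k$, $\gamma$, the law of $\zeta$ and the exponent $p$.

### 5.1. The power law and its exponent

Define
$$B=I_k-\gamma\zeta\zeta^\top,\qquad M(p)=\mathbb E\sum_{j=1}^k|B_{1j}|^{2p}.$$
The function $M$ is convex and $M(1)=1-\gamma(2-\gamma\mathbb E\|\zeta\|^4)/k$. Hence $\gamma<\gamma_c$ is equivalent to $M(1)<1$.

**Theorem 5.** *Assume Gaussian label noise, $\|W_*\|\le K$ and $\gamma<\gamma_c$.*

**(i) Heavy tails.** *Suppose that $\mathbb P(\max_{i,j}|B_{ij}|>1)>0$, and let $p$ be the unique solution of $M(p)=1$ in $(1,\infty)$. There are $c,C,\kappa>0$ such that, for $d\ge C$, with probability at least $1-1/d$,*
$$c\lambda^{-p}\le\mu_W(\lambda,\infty)\le C\lambda^{-p}\qquad\text{for all }\lambda\in[C,d^\kappa]. \tag{5}$$

**(ii) Light tails.** *Otherwise, the upper bound in (5) holds for every $p>1$.*

The proof is in Appendix C. For $k=1$ the rows of $W$ do not interact, and $p$ is Kesten's exponent. For $k\ge2$ they do interact, and their norms bound convex statistics of the spectrum only from below. Theorem 2 supplies the matching upper bound.

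**Example (Equal magnitudes).** Let $\zeta_j=\pm r/\sqrt k$ with independent signs. Then
$$M(p)=\mathbb E\Big[\,|1-\gamma r^2/k|^{2p}+(k-1)(\gamma r^2/k)^{2p}\Big],$$
and the spectrum is heavy-tailed exactly when $\mathbb P(\gamma r^2>\max(k,2))>0$.

For instance, let $\gamma=156/135$, and let $\gamma r^2$ equal $4$ with probability $7/135$ and $1$ otherwise. The following models share their step-size, their covariance and the law of $\|x\|$.

| Inputs | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ | rotation-invariant |
|---|---|---|---|---|---|
| Spectrum | $\alpha\approx2.35$ | $\alpha=3$ | $\alpha\approx4.86$ | no power law | compact support |

### 5.2. Further properties

**Proposition 6.** *Consider the setting of Theorem 5 (i).*

**(i) Range of the exponent.** *For a fixed law of $\zeta$, the exponent $p$ is strictly decreasing in $\gamma$. For every $k$, every $p>1$ is attained by some $\zeta$ and $\gamma$.*

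**(ii) Gaussian entries.** *Let $W_*=0$. Draw a Haar orthogonal matrix $O$ once, and train on the inputs $Ox$. The stationary matrix $\widehat W$ satisfies (5), and each normalized entry $\sqrt{dm}\,\widehat W_{ij}/\|\widehat W\|_F$ converges in law to $\mathcal N(0,1)$ as $d\to\infty$.*

Multiplicative noise can therefore produce the combination observed in practice: a heavy-tailed spectrum without heavy-tailed entries.

## 6. Conclusion and Perspectives

For a linear layer with well-conditioned inputs, SGD noise creates a heavy-tailed spectrum exactly when it creates a heavy-tailed per-example loss. Sub-Gaussian inputs never do so at a stable step-size. Sparse inputs can, and they realize every exponent compatible with stability.

We do not claim that this is the dominant mechanism in deep networks, where power laws in the data may also contribute. Theorem 2 suggests a way to tell the two apart, by comparing the tail of the spectrum with that of the per-example losses. Large batches, ill-conditioned inputs, and the extension of (5) up to the top eigenvalue remain open.

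---

# Organization of the Appendix

**A.** Stationarity (Lemma 1), the second-order estimate (Lemma 7), and the comparison of spectrum and loss (Theorem 2 and Lemma 8).

**B.** Dense inputs (Theorem 3 and Proposition 4).

**C.** Sparse inputs (Theorem 5 and Proposition 6).

## A. The spectrum and the loss: Proofs of Sections 2 and 3

Consider one step $\Delta'=A\Delta+\gamma x\xi^\top$, where $(x,\xi)$ is independent of $\Delta$. Set
$$G=\Delta^\top\Delta,\quad u=\Delta^\top x,\quad a=1-\gamma\|x\|^2,\quad\beta=\gamma(2-\gamma\|x\|^2),\quad\omega=1+\|x\|^2 .$$
Since $A^2=I-\beta xx^\top$ and $Ax=ax$, the matrix $G'=\Delta'^\top\Delta'$ satisfies
$$G'=G+VJV^\top,\qquad V=[\,u\ \ \xi\,],\qquad J=\begin{pmatrix}-\beta&\gamma a\\ \gamma a&\gamma^2\|x\|^2\end{pmatrix},\qquad\|J\|\le C\omega. \tag{6}$$
Assumption A (c) states that $\mathbb E[\beta xx^\top]\succeq I/(Kd)$.

### A.1. Proof of Lemma 1

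**(i)** Each step multiplies the difference of the two runs by $A_t$, so the bound follows from (c). The transition kernel is thus a strict contraction for the 2-Wasserstein distance, which is complete. This gives existence and uniqueness of the stationary law.

**(ii)** Let $Z=\|\Delta\|_F^2$. Take traces in (6), and use $2\gamma|a\langle u,\xi\rangle|\le\|u\|^2/(2K^2)+C\omega^2\|\xi\|^2$ together with $\mathbb E[\|u\|^2\mid\Delta]\le KZ/d$. This gives
$$\mathbb E[Z'-Z\mid\Delta]\le-\frac Z{2Kd}+C. \tag{7}$$
At stationarity we obtain $\mathbb EZ\le Cd$. Moreover, $\|W_*\|_F^2\le K^2d$.

**(iii)** We use the rank argument of [22]. Couple a stationary run with a run started at $W_*$, and let $W,\widetilde W$ be their states after $t_0=\lceil Cd\log d\rceil$ steps. By (i) and (ii), $\mathbb E\|W-\widetilde W\|_F^2\le d^{-2}$. So, with probability at least $1-d^{-2}$, their singular values $\sigma_i$ differ by at most $1$.

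Replacing one sample changes the iterate at that step by a matrix of rank at most two. Later steps only multiply this difference on the left. Hence, for nondecreasing $\chi$ with values in $[0,1]$, the statistic $d^{-1}\sum_i\chi(\sigma_i(\widetilde W))$ changes by at most $2/d$. By McDiarmid's inequality, it is within $C\log d/\sqrt d$ of its mean with probability at least $1-d^{-2}$.

Apply the relevant one-sided bounds to the indicators of $(\sqrt\lambda\pm1,\infty)$, enlarging $C$ if needed. Then compare the means for $\widetilde W$ with those for $W$, which costs another shift by $1$ and an error $d^{-2}$. The claim follows since $\sqrt\lambda-2\ge\sqrt\lambda/2$ and $\sqrt\lambda+2\le2\sqrt\lambda$. ∎

### A.2. The second-order estimate

Write $w(s)=s/(\lambda+s)$ and $g=w^n$, so that $h(s):=h_\lambda(s)=sg(s)$. Our potential is $\operatorname{tr}f(G)$, where $f(s)=\int_0^sg$.

Since $h'=(n+1)w^n-nw^{n+1}$, the function $h$ is increasing, convex and 1-Lipschitz, with $h(0)=0$. We also use
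$$h(bs)\le\max(1,b)^{n+1}h(s)\ \text{ for }b\ge0,\qquad h(s)\ge2^{-n}s\ \text{ for }s\ge\lambda, \tag{8}$$
and, for $1<p<n+1$,
$$\int_0^\infty h_\lambda(s)\,\lambda^{p-2}\,d\lambda=c_{n,p}\,s^p,\qquad0<c_{n,p}<\infty. \tag{9}$$
In particular, (8) gives $h(s+s')\asymp h(s)+h(s')$.

**Lemma 7.** *Let $J$ be symmetric, and let $G$ and $G'=G+VJV^\top$ be positive semi-definite. For every $\varepsilon>0$,*
$$\big|\operatorname{tr}f(G')-\operatorname{tr}f(G)-\operatorname{tr}(JV^\top g(G)V)\big|\le\varepsilon\operatorname{tr}(V^\top g(G)V)+C_{n,\varepsilon}(1+\|J\|)^{2n}\,h(\|V\|_F^2).$$

*Proof.* Let $N=\|V\|_F^2$ and $L=1+\|J\|$. For $t\in[0,1]$, set
$$G_t=G+tVJV^\top\succeq0,\qquad F(t)=\operatorname{tr}f(G_t),\qquad\varphi(t)=\operatorname{tr}(V^\top g(G_t)V).$$
Then $F'(t)=\operatorname{tr}(JV^\top g(G_t)V)$, and we must bound $|F(1)-F(0)-F'(0)|$. If $N\ge\lambda$, the bound $|F'|\le LN$ and (8) suffice.

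Assume now that $N<\lambda$, and put $P=N^{n+1}/\lambda^n\le2^nh(N)$. Let $(s_i,o_i)$ be orthonormal eigenpairs of $G_t$, and let $v_i=V^\top o_i$. Thus $\sum_i\|v_i\|^2=N$ and $\varphi=\sum_ig(s_i)\|v_i\|^2$. With $g[\cdot,\cdot]$ the divided difference, the Daleckii–Krein formula [23, Chapter V] gives
$$F''=\sum_{i,j}g[s_i,s_j]\,(v_i^\top Jv_j)^2,\qquad\varphi'=\sum_{i,j}g[s_i,s_j]\,(v_i^\top Jv_j)(v_i^\top v_j).$$
Since $w$ is increasing and $1/\lambda$-Lipschitz,
$$0\le g[s,s']\le\frac n\lambda\big(g(s)^{1-1/n}+g(s')^{1-1/n}\big).$$
Hölder's inequality therefore yields
$$\sum_{i,j}g[s_i,s_j]\,\|v_i\|^2\|v_j\|^2\le\frac{2nN}\lambda\sum_ig(s_i)^{1-1/n}\|v_i\|^2\le2nP^{1/n}\varphi^{1-1/n}.$$

We use this bound twice. First, it gives $|\varphi'|\le2nLP^{1/n}\varphi^{1-1/n}$. Differentiating $(\varphi+\delta)^{1/n}$ and letting $\delta\downarrow0$, we get $\varphi(t)^{1/n}\le\varphi(0)^{1/n}+2LP^{1/n}$. Second, together with Young's inequality, it gives
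$$|F''(t)|\le2nL^2P^{1/n}\big(\varphi(0)^{1/n}+2LP^{1/n}\big)^{n-1}\le\varepsilon\varphi(0)+C_{n,\varepsilon}L^{2n}P.$$
Taylor's formula concludes the proof. ∎

### A.3. Proof of Theorem 2

Let $\Delta$ be stationary, and let $S=d^{-1}\mathbb E\operatorname{tr}h(G)$, which is finite. The singular values of $W$ and $\Delta$ differ by at most $K$. Also $\ell=\|u-\xi\|^2$, and $\mathbb Eh(\|\xi\|^2)\le Ch(1)$ by (8) and (b). Hence
$$\int h(1+s)\,\bar\mu(ds)\asymp h(1)+S,\qquad\mathbb Eh(1+\ell)\asymp h(1)+\mathbb Eh(\|u\|^2). \tag{10}$$

*Lower bound on $S$.* The spectral measure of $\Delta\Delta^\top$ at the vector $x/\sqrt K$ has mass at most one. Jensen's inequality and $h(0)=0$ give $h(\|u\|^2/K)\le x^\top h(\Delta\Delta^\top)x/K$. By (8) and (a), $\mathbb Eh(\|u\|^2)\le CS$.

*Upper bound on $S$.* Apply Lemma 7 to (6), and bound the cross term $u^\top g(G)\xi$ by the Cauchy–Schwarz and Young inequalities:
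$$\operatorname{tr}f(G')-\operatorname{tr}f(G)\le(2\varepsilon-\beta)\,u^\top g(G)u+C\omega^2\,\xi^\top g(G)\xi+C\omega^{2n}h(\|u\|^2+\|\xi\|^2).$$
The left side has mean zero, by stationarity and because $0\le f(s)\le s$.

We have $u^\top g(G)u=x^\top h(\Delta\Delta^\top)x$. With $\varepsilon=1/(4K^2)$, conditions (a) and (c) show that the first term on the right has mean at most $-S/(2K)$.

For $0<\delta\le1$ we have $g(s)\le\delta h(s)+\delta^{-n}h(1)\mathbf 1_{s>0}$, as one checks separately for $s\ge1/\delta$ and $s<1/\delta$. Since $\mathbb E[\omega^2\xi\xi^\top]\preceq CI/d$ and $G$ has rank at most $d$, the second term has mean at most $C(\delta S+\delta^{-n}h(1))$.

Choosing $\delta$ small, we obtain
$$S\le Ch(1)+C\,\mathbb E\big[\omega^{2n}h(\|u\|^2+\|\xi\|^2)\big]. \tag{11}$$
As $\omega\le1+K$, this and (10) prove (i). For (ii), take $n>p$ and integrate (i) using (9). ∎

The next lemma converts estimates on $h_\lambda$ into tail estimates.

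**Lemma 8.** *Let $1<p<n+1$, and let $Y\ge0$ satisfy $b_1\lambda^{1-p}\le\mathbb Eh_\lambda(Y)\le b_2\lambda^{1-p}$ for $\lambda\in[1,\Lambda]$. Then $\mathbb P(Y>\lambda)\asymp\lambda^{-p}$ for $\lambda\in[1,c\Lambda]$, with constants depending only on $b_1,b_2,n,p$. The upper bound uses only the upper hypothesis.*

*Proof.* Markov's inequality gives $\mathbb P(Y>\lambda)\le2^n\mathbb Eh_\lambda(Y)/\lambda$. For the lower bound, let $L\ge1$. Distinguishing the cases $s\le\lambda$, $s>L^2\lambda$ and $\lambda<s\le L^2\lambda$, we find
$$h_{L\lambda}(s)\le(2/L)^nh_\lambda(s)+2^nh_{L^2\lambda}(s)+L^2\lambda\,\mathbf 1_{s>\lambda}.$$
For $\lambda\le\Lambda/L^2$, this implies
$$L^2\lambda^p\,\mathbb P(Y>\lambda)\ge b_1L^{1-p}-2^nb_2\big(L^{-n}+L^{2(1-p)}\big).$$
The right side is positive for $L$ large. ∎

## B. Dense inputs: Proofs of Section 4

### B.1. Proof of Theorem 3

The proofs of Lemma 1 and of (11) use the boundedness of $x$ only through the moments of $\omega$ and the bound $\mathbb E[\omega^2\xi\xi^\top]\preceq CI/d$. Both remain available under (3) when $\xi$ is independent of $x$. We can thus treat the two cases together.

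Let $Y=d+\|\Delta\|_F^2$. Applying (3) to the columns of $\Delta$ and using Minkowski's inequality, we get
$$\mathbb E[\|u\|^{2q}\mid\Delta]\le(KqY/d)^q. \tag{12}$$
With (6) and the Cauchy–Schwarz inequality, this gives $\mathbb E[|Y'-Y|^q\mid\Delta]\le C_q(Y/d)^q$. For an integer $q$, the binomial formula and (7) then yield
$$\mathbb E[Y'^q\mid\Delta]\le\Big(1-\frac q{2Kd}+\frac C{d^2}\Big)Y^q+CY^{q-1}\le\Big(1-\frac1{4Kd}\Big)Y^q+Cd^{q-1}.$$
The last step uses Young's inequality and holds for $d\ge C(K,q)$. Iterating from $\Delta_0=0$ and applying Fatou's lemma, we obtain $\mathbb E(Y/d)^q\le C$ at stationarity.

Take $q=n+1$ and insert $h_\lambda(s)\le\lambda^{-n}s^{n+1}$ in (11). By (12) and the conditional Cauchy–Schwarz inequality, $\lambda^nS\le C$. As $\lambda\to\infty$, $\lambda^nh_\lambda(s)$ increases to $s^{n+1}$. By (10), $\int s^{n+1}\bar\mu(ds)\le C$, and $n$ is arbitrary. ∎

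### B.2. Proof of Proposition 4

*The limit equation.* By Lemma 1 (ii), the laws $\bar\mu$ are tight. Consider a convergent subsequence, fix $z>0$, and let $H$ be the transform of the limit. The function $\sigma\mapsto z\sigma^2/(1+z\sigma^2)$ is monotone and Lipschitz. The proof of Lemma 1 (iii) thus shows that $\int\frac{zs}{1+zs}\mu_W(ds)\to H$ in probability.

Let $\Gamma=(I_m+zG)^{-1}$, so that $m^{-1}\operatorname{tr}\Gamma\to1-\tau H$. Jensen's inequality and Lemma 1 (ii) give $H<1$ and $\tau H<1$.

A quadratic form in $e$ or $\xi$ whose matrix has norm at most one has variance $O(1/d)$. Also $\mathbb E(u^\top\Gamma\xi)^2\le\mathbb E\|u\|^2/m$. Hence, in probability,
$$z\,u^\top\Gamma u-r^2H\to0,\qquad\xi^\top\Gamma\xi\to1-\tau H,\qquad u^\top\Gamma\xi\to0 .$$
By (6) and the identity $\beta r^2=1-a^2$,
$$\frac{\det(I+zG')}{\det(I+zG)}=\det(I_2+zJV^\top\Gamma V)=1+(a^2-1)H+z\gamma^2r^2(1-H)(1-\tau H)+o_{\mathbb P}(1).$$
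The main term on the right is at least $1-H>0$.

The logarithm of the left side has mean zero by stationarity. To check that it is uniformly integrable, write $G=G_0+vv^\top$ and $G'=G_0+v'v'^\top$, where
$$G_0=\Delta^\top(I-ee^\top)\Delta,\qquad v=\Delta^\top e,\qquad v'=av+\gamma r\xi .$$
The logarithm is then at most $\log(1+z\|v\|^2)+\log(1+z\|v'\|^2)$ in absolute value, which is bounded in $L^2$. This proves (4).

*Uniqueness.* For $t>0$, let $\Phi_t(H)=\mathbb E\log(1+(a^2-1)H+t\gamma^2r^2(1-H))$ on $[0,1)$. This function is concave in $H$, positive at $H=0$, and increasing in $t$. Suppose that $H_1<H_2$ both solve (4), and set $t_i=z(1-\tau H_i)$. Since $\Phi_{t_2}(H_2)=0$, concavity gives
$$0=\Phi_{t_1}(H_1)\ge\Phi_{t_2}(H_1)>0,$$
a contradiction. The transform determines the law, so the whole sequence converges.

**(i)** The left side of (4) is analytic near $(z,H)=(0,0)$. Its derivative in $H$ there is $\mathbb E(a^2-1)<0$. By the implicit function theorem, $H(z)$ extends analytically to a neighborhood of $0$. The Stieltjes transform of $\mu_\gamma$ is therefore analytic at infinity, so the support is compact.

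**(ii)** Write (4) as $\mathbb E\log(1+U)=0$. For $z\le1$ we have $-1<U\le C$, hence $\log(1+U)\le U-cU^2$. It follows that $c\,\mathbb EU^2\le\mathbb EU\le\gamma^2z$.

Since $r$ is positive and not constant, $\mathbb E(a^2-1)^2$ stays bounded below as $\gamma\uparrow\gamma_c$. Thus $H\le C\sqrt z$ uniformly. This gives tightness, and it shows that any limit point $\mu$ satisfies (4) at $\gamma_c$ for small $z$.

At $\gamma_c$ we have $\mathbb E(a^2-1)=0$, and expanding the logarithm gives
$$\gamma_c^2z-\tfrac12H^2\,\mathbb E(a^2-1)^2=O(z^{3/2}).$$
Taking $z=1/\lambda$, we get $\int\frac s{\lambda+s}\mu(ds)\sim b\lambda^{-1/2}$, with $b=\gamma_c(2/\mathbb E(a^2-1)^2)^{1/2}$. By Karamata's Tauberian theorem for Stieltjes transforms [24, Theorem 1.7.4], this is equivalent to $\int_0^\lambda s\,\mu(ds)\sim(2b/\pi)\lambda^{1/2}$. Integration by parts gives $\mu(\lambda,\infty)\sim(2b/\pi)\lambda^{-1/2}$. ∎

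## C. Sparse inputs: Proofs of Section 5

### C.1. Proof of Theorem 5

By (2), Assumption A holds after enlarging $K$. In case (i), $M(q)\to\infty$ as $q\to\infty$. Convexity and $M(1)<1$ then give a unique root $p>1$, with $M'(p)>0$. In case (ii), $M(q)\le M(1)<1$ for all $q\ge1$. In both cases we fix an integer $n>p$.

**Step 1: reduction to a noiseless run.** The rows of the stationary $\Delta$ all have the law of $\Delta^\top e_1$, where $e_1$ is the first basis vector. The vector $u$ is a bounded combination of $k$ rows, so $\mathbb Eh(\|u\|^2)\le C\,\mathbb Eh(\|\Delta^\top e_1\|^2)$. Jensen's inequality gives $\mathbb Eh(\|\Delta^\top e_1\|^2)\le S$.

By (1), we may take $\Delta=\gamma\sum_{t\ge1}A_1\cdots A_{t-1}x_t\xi_t^\top$, a series that converges in $L^2$. Given the inputs, $\Delta^\top e_1$ has law $\mathcal N(0,R_dI_m/m)$, where
$$R_d=\gamma^2\sum_{t\ge1}\langle x_t,v_{t-1}\rangle^2,\qquad v_0=e_1,\quad v_t=A_tv_{t-1}.$$
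Jensen's inequality and (8) give $\mathbb Eh(\|\Delta^\top e_1\|^2)\asymp\mathbb Eh(R_d)$. With Theorem 2 and (10), we conclude that
$$\int h_\lambda(1+s)\,\bar\mu(ds)\asymp h_\lambda(1)+\mathbb Eh_\lambda(R_d). \tag{13}$$
Moreover, (2) gives $\mathbb ER_d=\gamma^2/(k(1-M(1)))$.

**Step 2: a branching process.** Attach an independent copy of $\zeta$, hence of $B$, to each node $o$ of the infinite $k$-ary tree. Give weight $1$ to the root, and weight $\Pi_{oj}=\Pi_oB_{1j}(o)^2$ to the $j$-th child of $o$. Let $R=\gamma^2\sum_o\Pi_o\,\zeta_1(o)^2$. Summing over generations shows that $\mathbb ER=\mathbb ER_d$. Decomposing at the root gives
$$R=Q+\sum_{j=1}^kT_jR_j,\qquad Q=\gamma^2\zeta_1^2,\quad T_j=B_{1j}^2, \tag{14}$$
where the $R_j$ are independent copies of $R$, independent of $\zeta$.

We claim that $\mathbb ER^q<\infty$ whenever $q>1$ and $M(q)<1$. For $y_0,\dots,y_k\ge0$, isolating the largest term gives
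$$0\le\Big(\sum_iy_i\Big)^q-\sum_iy_i^q\le C\sum_{i\ne j}y_i^{q-1}y_j. \tag{15}$$
By induction on $\lceil q\rceil$ and convexity of $M$, we may assume that $\mathbb ER^{q-1}<\infty$. Let $m_N$ be the $q$-th moment of the sum over the first $N$ generations. Then (14) and (15) give $m_{N+1}\le M(q)m_N+C$, and the claim follows by monotone convergence.

**Step 3: coupling.** We show that, for some $\kappa_0>0$, there is a coupling with
$$\mathbb E|R_d-R|\le Cd^{-\kappa_0}. \tag{16}$$
Start from the set $\mathcal V=\{1\}$. Call a sample *active* if one of its $k$ coordinates lies in $\mathcal V$, and in that case add all its coordinates to $\mathcal V$. The vector $v_t$ is supported in $\mathcal V$, so inactive samples affect neither $v_t$ nor $R_d$.

Call an active sample a *collision* if at least two of its coordinates were already in $\mathcal V$. This has conditional probability at most $k^2|\mathcal V|/d$. So the event $E$ that a collision occurs among the first $N$ active samples has probability at most $k^3N^2/d$.

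An active sample that is not a collision meets $\mathcal V$ at one uniform coordinate $i$. By exchangeability, we may assume that this coordinate carries $\zeta_1$. Writing $v(i)$ for the current value there, the sample adds $\gamma^2\zeta_1^2v(i)^2$ to $R_d$. It also replaces $v(i)^2$ by the $k$ squared coordinates $B_{1j}^2v(i)^2$.

This is exactly the expansion of a uniformly chosen leaf in an exploration of the tree. We use these samples to label the tree until the first collision, and fresh randomness from then on. Let $R^{[N]}$ be the contribution to $R$ of the first $N$ expanded nodes. Outside $E$, we have $R_d\ge R^{[N]}$.

After $j$ expansions there are $1+(k-1)j\le k(j+1)$ leaves. The expected total weight of the leaves after $N$ expansions is therefore
$$\prod_{j=0}^{N-1}\Big(1-\frac{1-M(1)}{1+(k-1)j}\Big)\le N^{-\delta},\qquad\delta=\frac{1-M(1)}k .$$
Hence $\mathbb E(R-R^{[N]})\le N^{-\delta}\,\mathbb ER$. Choose $q>1$ with $M(q)<1$. Since $R$ and $R_d$ have the same mean, Hölder's inequality gives
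$$\mathbb E|R-R_d|=2\,\mathbb E(R-R_d)_+\le2\,\mathbb E[R\mathbf 1_E]+2\,\mathbb E(R-R^{[N]})\le C(N^2/d)^{1-1/q}+CN^{-\delta}.$$
The choice $N=\lceil d^{1/4}\rceil$ proves (16).

**Step 4: the tail of $R$.** In case (i), we show that
$$\mathbb Eh_\lambda(R)\asymp\lambda^{1-p}\qquad\text{for }\lambda\ge1. \tag{17}$$
The argument follows [20, 21]. We include it because we make no non-lattice assumption.

Let $\psi(t)=e^{(p-1)t}\,\mathbb Eh_{e^t}(R)$ and $\nu=\mathbb E\sum_{j:T_j>0}T_j^p\,\delta_{\log T_j}$. Then $\nu$ is a probability measure with finite mean $M'(p)>0$. Since $h_\lambda(bs)=b\,h_{\lambda/b}(s)$, Eq. (14) gives $\psi=\psi*\nu+D$, where
$$D(t)=e^{(p-1)t}\,\mathbb E\Big[h_{e^t}\Big(Q+\sum_jT_jR_j\Big)-\sum_jh_{e^t}(T_jR_j)\Big].$$
The bracket is nonnegative, because $h$ is convex and vanishes at zero. By Tonelli's theorem and (9),
$$\int_{\mathbb R}D=c_{n,p}\,\mathbb E\Big[\Big(Q+\sum_jT_jR_j\Big)^p-\sum_j(T_jR_j)^p\Big].$$
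This is at least $c_{n,p}\mathbb EQ^p>0$, and it is finite by (15) and Step 2.

Next, $h(s)\le s$ gives $\psi*\nu^{*N}(t)\le e^{(p-1)t}M(1)^N\,\mathbb ER$, which tends to zero with $N$. Hence $\psi=D*\mathcal U$, where $\mathcal U=\sum_{N\ge0}\nu^{*N}$.

We now use the renewal theorem on the line [25, Chapter XI]. For a law $\nu$ with finite positive mean, lattice or not, it provides $L>0$ such that $\mathcal U([t,t+L])$ is bounded on $\mathbb R$ and has a positive lower limit as $t\to+\infty$. Thus $\int_t^{t+L}\psi$ is bounded above and, by Fatou's lemma, bounded below for large $t$.

Finally, $e^{-nL}h_\lambda\le h_{\lambda'}\le h_\lambda$ for $\lambda\le\lambda'\le e^L\lambda$. So $\psi$ varies by at most a constant factor on intervals of length $L$. This proves (17).

**Step 5: conclusion.** Recall that $h_\lambda$ is 1-Lipschitz and that $h_\lambda(1)\le\lambda^{-n}$. Let $\kappa_1=\kappa_0/(2(p-1))$. In case (i), Eqs. (13), (16) and (17) give, for large $d$,
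$$\int h_\lambda(1+s)\,\bar\mu(ds)\asymp\lambda^{1-p}\qquad\text{for }1\le\lambda\le d^{\kappa_1}. \tag{18}$$
By Lemma 8, $\bar\mu(\lambda,\infty)\asymp\lambda^{-p}$ for $1\le\lambda\le cd^{\kappa_1}$.

Take $\kappa=\min(\kappa_1/2,1/(3p))$, so that $\varepsilon_d=o(d^{-\kappa p})$. Apply Lemma 1 (iii) at the $O(\log d)$ powers of two in $[16,2d^\kappa]$. A union bound and monotonicity in $\lambda$ give (5).

In case (ii), Step 2 gives $\mathbb Eh_\lambda(R)\le\lambda^{-n}\mathbb ER^{n+1}\le C\lambda^{1-p}$ for $\lambda\ge1$. The same argument yields the upper bound. ∎

### C.2. Proof of Proposition 6

**(i)** For fixed $p>1$, the map $\gamma\mapsto M(p)$ is strictly convex and equals $1$ at $\gamma=0$. If it also equals $1$ at some $\gamma>0$, it exceeds $1$ at every larger step-size. The root is then strictly smaller.

To attain a given $p>1$, use the example of Section 5.1 and set
$$m_L(q)=|1-L/k|^{2q}+(k-1)(L/k)^{2q}.$$
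Note that $m_1(p)\le m_1(1)=1-1/k$. For large $L>2k$, let
$$\pi_L=\frac{1-m_1(p)}{m_L(p)-m_1(p)},\qquad\gamma=1-\pi_L+L\pi_L .$$
Let $\gamma r^2$ equal $L$ with probability $\pi_L$, and $1$ otherwise. Then $\mathbb Er^2=1$ and $M(p)=1$. Since $\pi_Lm_L(1)=O(L^{2-2p})$, we also have $M(1)<1$ for $L$ large.

**(ii)** By (1), we may take $\widehat W=OW$, which has the same singular values as $W$. The label noise is rotation-invariant, so the law of $W$ is invariant under right multiplication by orthogonal matrices. The normalized entry therefore has the law of
$$\frac{\sqrt{dm}}{\|g_1\|\,\|g_2\|}\cdot\frac{g_1^\top Wg_2}{\|W\|_F},$$
where $g_1\in\mathbb R^d$ and $g_2\in\mathbb R^m$ are standard Gaussian vectors, independent of each other and of $W$. The first factor tends to $1$.

Given $(W,g_2)$, the second factor is centered Gaussian with variance $\|Wg_2\|^2/\|W\|_F^2$. Given $W$, this ratio has mean $1$ and variance at most $2\|W\|^2/\|W\|_F^2$. It remains to show that $\|W\|^2/\|W\|_F^2\to0$ in probability.

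By (5), $\|W\|_F^2\ge cd$ with probability tending to one. By (8) and (18) with $\lambda=d^\kappa$,
$$\frac{\mathbb E\|W\|^2}d\le\frac\lambda d+\int_{s>\lambda}s\,\bar\mu(ds)\le\frac\lambda d+C\lambda^{1-p}\longrightarrow0 .$$
This completes the proof. ∎
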